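# The Arithmetic of Stability Under Valuation Updates in Symmetric Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents of a hedonic game revise their valuations, a stable partition must be repaired by moving agents. We ask how the long-run number of moves per update depends on the values that valuations may take. We consider symmetric additively separable games with valuations in a finite set $V\subset\mathbb R$ that contains numbers of both signs. For Nash stability, the worst-case cost converges to exactly $(\max V-\min V)/(2\gcd V)$ as the number $n$ of agents grows, and to infinity if $V$ has no common divisor. This holds even if all updates are known in advance. If $0\in V$, the cost is either bounded or linear in $n$. For individual stability with a single positive value, we obtain an exact limit in which the greatest common divisor plays no role. We also show that both notions cost $\Theta(\sqrt n)$ moves per update under aversion to enemies, and that the two contractual notions always cost exactly one.

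## 1 Introduction

Consider an organization that divides its staff into teams according to how well each pair works together. These assessments are revised from time to time. After a revision some people may want to switch teams, and every switch is disruptive. The organization would like to keep its teams stable with few reassignments.

Frank, Novaković, and Romen [2026] formalize this task in additively separable hedonic games (ASHGs). Their *average distance* is the long-run number of agents moved per update, on the worst sequence of updates and with the best choice of stable partitions. For Nash stability in symmetric games, they show that it is constant for valuations in $\{-1,0,1\}$, and linear in $n$ in an example with valuations as large as $n^2$. They leave its behavior in other classes of games open.

These results suggest that stability becomes expensive when some valuations dwarf others. We ask whether that is the real cause: *which property of the rating scale determines the cost of staying stable?*

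For Nash stability, the answer is arithmetic. With many agents, the scale $\{-1,0,1\}$ costs $1$ move per update and $\{-2,0,1\}$ costs $1.5$. The scale $\{-1.01,0,1\}$ costs $100.5$, and $\{-\sqrt2,0,1\}$ costs $\Theta(n)$. For individual stability, each of the last three scales costs $1.5$.

## 2 Our Contribution

All our games are symmetric. Let $V$ be a finite set of allowed valuations with $\alpha=\max V>0$ and $-\beta=\min V<0$, and put
$$\lambda(V)=\frac{\alpha+\beta}{2\gcd V},$$
which is infinite if $V$ has no common divisor.

Theorem 1 shows that the average distance for Nash stability converges to $\lambda(V)$ as $n\to\infty$. The upper bound is attained by letting agents deviate in any order, while the lower bound applies to planners who know the future. In the worst case, foresight is therefore asymptotically useless. The theorem also gives the exact limit when agents tolerate a gain smaller than both $\alpha$ and $\beta$.

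The games in that proof are very large. Theorem 2 shows that linearly many agents suffice, up to a constant factor, when $V=\{-\beta,0,\alpha\}$ and the ratio of $\alpha$ and $\beta$ is bounded above and below. For example, the rational scale $\{-1-\frac1n,0,1\}$ costs $\Theta(n)$.

Theorems 3 to 5 treat the other stability notions and the standard friend-and-enemy classes. Table 1 gives an overview.

| Valuations | NS | IS | CNS, CIS |
|---|---|---|---|
| any $V$, as $n\to\infty$ | $\lambda(V)$ | $\frac{1+\lceil\beta/\alpha\rceil}{2}$ if $\alpha$ is the only positive value | $1$ |
| $\{-\beta,0,\alpha\}$, $\beta/\alpha=\Theta(1)$ | $\Theta(\min\{n,\lambda(V)\})$ | $\Theta(1)$ | $1$ |
| AFGs, $\{-1,n\}$ | $1$ | $1$ | $1$ |
| AEGs, $\{-n,1\}$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $1$ |

*Table 1: Average distance in symmetric games.*

## 3 Related Work

The closest work is that of Frank et al. [2026]. For valuations in $\{-1,0,1\}$, they bound the average distance by $2$, and sharpen this to $1$ in their appendix. Our upper bound in Theorem 1 extends their argument, which rests on the potential of Bogomolnaia and Jackson [2002]. For symmetric games without zero valuations, they prove upper bounds of $4$ for CNS and $3$ for CIS. Their lower bound of $\lfloor n/2\rfloor$ for NS and IS uses the values $1$, $n$, and $\pm n^2$. We know of no earlier lower bound that reflects the arithmetic of the valuations.

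Next, there is work on convergence in a fixed game. Felipe et al. [2025] study two-valued games with a rational parameter, and bound the number of deviations by $O(cn^2)$, where $c$ is its denominator. Ducoffe et al. [2012] show that the longest deviation sequences under aversion to enemies have length $\Theta(n^{3/2})$. We adopt their view of a deviation as moving a cell of a Young diagram. Long deviation sequences do not imply lower bounds in our setting, where the planner may jump to any stable partition.

Finally, our constructions use two known devices. One is the cascade of staggered thresholds of Granovetter [1978]. The other is a layer of vertices with identical neighborhoods, with ties excluded by parity. Balliu et al. [2025] use such layers in a distributed lower bound for locally optimal cuts.

## 4 Model

### 4.1 Hedonic Games

A symmetric ASHG consists of $n$ agents and a valuation $v(i,j)=v(j,i)$ for each pair. Agent $i$ has utility $v(i,C)=\sum_{j\in C\setminus\{i\}}v(i,j)$ in coalition $C$. Two agents are *friends* if their valuation is positive and *enemies* if it is negative.

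A *$V$-game* has all valuations in $V$, where $V$, $\alpha$, and $\beta$ are as in Section 2. We allow real values and write $w=\alpha+\beta$. Let $\gcd V$ be the largest $g>0$ with $V\subset g\mathbb Z$, or $0$ if there is none. Appreciation-of-friends games (AFGs) have $V=\{-1,n\}$, and aversion-to-enemies games (AEGs) have $V=\{-n,1\}$ [Dimitrov et al., 2006].

### 4.2 Stability

A *deviation* moves one agent to another, possibly empty, coalition and strictly increases her utility. A partition is

- *Nash stable* (NS) if there is no deviation,
- *individually stable* (IS) if there is none into a coalition free of her enemies,
- *contractually Nash stable* (CNS) if there is none out of a coalition free of her friends,
- *contractually individually stable* (CIS) if there is none that meets both conditions.

For $0\le\varepsilon<\min\{\alpha,\beta\}$, a partition is *$\varepsilon$-NS* if no deviation gains more than $\varepsilon$. Every symmetric game has an NS partition, and such a partition satisfies all the other notions.

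### 4.3 Problem Statement

The distance $d(\pi,\pi')$ is the least number of single-agent moves that turn $\pi$ into $\pi'$. We bound it from below by the following observation.

$(\ast)$ If each of $s$ disjoint pairs of agents is together in exactly one of $\pi$ and $\pi'$, then $d(\pi,\pi')\ge s$.

An *update* changes the valuation of at most one pair. Following Frank et al. [2026], the *average distance* for a stability notion $X$ is
$$d_X^V(n)=\lim_{m\to\infty}\ \max_{G_0,\dots,G_m,\,\pi_0}\ \min_{\pi_1,\dots,\pi_m}\ \frac1m\sum_{i=1}^m d(\pi_{i-1},\pi_i).$$
Here the $G_i$ are $V$-games with $n$ agents, consecutive games differ by an update, and $\pi_i$ is $X$ in $G_i$. The limit exists by subadditivity. The choice of $\pi_0$ affects the sum by less than $n$, so we may ignore it.

## 5 Results for Nash Stability

We begin with two lemmas. We then determine the limit of the average distance, and afterwards its order for finite $n$.

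**Lemma 1.** *For each notion $X$ above, $d_X^V(n)$ is nondecreasing in $n$ and is at least $1$ for $n\ge2$. Suppose that two $V$-games on at most $n$ agents differ in $r\ge1$ pairs, and that every $X$ partition of one has distance at least $s$ from every $X$ partition of the other. Then $d_X^V(n)\ge s/r$.*

*Proof.* An agent who values everyone at $-\beta$ is alone in every $X$ partition. Removing her preserves stability and does not increase distances, which gives monotonicity. For the last claim, alternate between the two games, using $r$ updates each way. Two agents with valuation $\alpha$ or $-\beta$ give $r=s=1$. ∎

**Lemma 2.** *Two agents who value each other at $\alpha$ and agree on everyone else are together in every $\varepsilon$-NS partition.*

*Proof.* Otherwise, their gains from joining each other's coalitions sum to $2\alpha>2\varepsilon$. ∎

### 5.1 The Exact Limit

Let $\Gamma=(\gcd V)\mathbb Z$ if $\gcd V>0$, and let $\Gamma=\mathbb R$ otherwise.

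**Theorem 1.** *Let $V$ be finite with values of both signs, let $0\le\varepsilon<\min\{\alpha,\beta\}$, and put $\delta_\varepsilon=\inf\{x\in\Gamma:x>\varepsilon\}$. Then*
$$\lim_{n\to\infty}d^V_{\varepsilon\text{-NS}}(n)=\sup_n d^V_{\varepsilon\text{-NS}}(n)=\frac{\alpha+\beta}{2\delta_\varepsilon}.$$
*In particular, $d^V_{\rm NS}(n)$ converges to $\lambda(V)$ from below.*

We use the fact that the finite sums of elements of $V$, with repetition, form a dense subset of $\Gamma$. If $\gcd V>0$, each nonzero value can be cancelled exactly using copies of itself and of a value of opposite sign. The sums therefore form a group, which equals $\Gamma$. If $\gcd V=0$, some positive and some negative value have an irrational ratio, and Kronecker's theorem applies.

The lower bound passes through a game with binary choices. Let $P$ be a set of *players* with symmetric valuations in $V$ and thresholds $\theta\in\Gamma^P$. Call $S\subseteq P$ a *$\mu$-equilibrium* for $\theta$ if
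$$v(p,S)\ge\theta_p-\mu\ \text{ for } p\in S,\qquad v(p,S)\le\theta_p+\mu\ \text{ for } p\notin S.$$
The next lemma, proved in Appendix A, embeds such games into $V$-games. One update shifts one threshold by $w$.

**Lemma 3.** *Let $\mu>\varepsilon$, and let $\theta'_p=\theta_p-wr_p$ with integers $r_p\ge0$. Suppose that no set other than $\emptyset$ is a $\mu$-equilibrium for $\theta$, and no set other than $P$ is one for $\theta'$. Then there are two $V$-games that differ in $\sum_p r_p$ pairs and whose $\varepsilon$-NS partitions are at distance at least $|P|$.*

*Proof of Theorem 1.* **Upper bound.** Let $\Psi=\frac12\sum_{\{i,j\}}\pm v(i,j)$, where the sign is positive exactly if $i$ and $j$ are together. A deviation raises $\Psi$ by its gain, and an update changes $\Psi$ by at most $w/2$. After each update, perform deviations that gain more than $\varepsilon$ until none is left. Each gains at least $\delta_\varepsilon$. Since $\Psi$ is bounded independently of $m$, the average distance is at most $w/(2\delta_\varepsilon)$.

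**Lower bound.** Fix $\delta\in\Gamma$ and $\mu$ with $\varepsilon<\mu<\delta$. Choose $c_1,\dots,c_q\in V$ whose sum $c$ satisfies $\delta+\mu<c\le2\delta$. The players are *followers* $1,\dots,k$ and *leaders* $\ell_1,\dots,\ell_q$. We set

- $v(i,i')=\alpha$ for any two followers, and likewise for any two leaders,
- $v(i,\ell_j)=c_{i+j}$, with the index taken modulo $q$,
- $\theta_i=\theta'_i=\alpha(i-1)+\delta$ for follower $i$.

The leaders' thresholds are chosen below. Let $S$ be any $\mu$-equilibrium, and suppose it contains $s$ followers.

First, we bound the influence of the followers on the leaders. For follower $i$, the quantity $v(i,S)-\theta_i$ differs from $\alpha(s-i)$ by at most $\alpha+qw+\delta$. Put $\rho=(\alpha+qw+2\delta)/\alpha$. Then $i\in S$ if $i\le s-\rho$, and $i\notin S$ if $i\ge s+\rho$. The followers in $S$ thus differ from $\{1,\dots,s\}$ in at most $2\rho+1$ places. Moreover, each leader values any $q$ consecutive followers at exactly $c$. Hence there is a constant $L$, independent of $k$ and of the leaders' thresholds, such that every leader $\ell$ has
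$$-L\le v(\ell,S)\le 2\delta k/q+L.$$

Fix an integer $b\ge(L+\delta)/w$. For every leader, set
$$\theta'_\ell=-bw,\qquad r_\ell=\lceil2\delta k/(qw)\rceil+2b,\qquad \theta_\ell=\theta'_\ell+wr_\ell .$$
By the bounds above, $S$ contains no leader under $\theta$ and every leader under $\theta'$.

Under $\theta$, suppose that $S$ contains a follower, and let $i$ be the largest one. Then $i\ge s$, so $v(i,S)-\theta_i\le-\delta<-\mu$, a contradiction. Hence $S=\emptyset$.

Under $\theta'$, suppose that $S$ misses a follower, and let $i$ be the smallest one. Then $i\le s+1$, so $v(i,S)-\theta'_i\ge c-\delta>\mu$, a contradiction. Hence $S=P$.

By Lemmas 1 and 3, the limit is at least $k/(2\delta k/w+q(2b+1))$. This tends to $w/(2\delta)$ as $k\to\infty$. Taking the infimum over $\delta$ completes the proof. ∎

### 5.2 Finitely Many Agents

**Theorem 2.** *For every $R\ge1$ there is a constant $c_R>0$ such that the following holds. If $V=\{-\beta,0,\alpha\}$ with $1/R\le\beta/\alpha\le R$, then for all $n\ge2$,*
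$$c_R\min\{n,\lambda(V)\}\le d^V_{\rm NS}(n)\le\min\{n,\lambda(V)\}.$$

The idea is to arrange blocks of players in a ring, so that each block is pulled slightly harder from one side than from the other. With an odd number of negative links, such a ring would oscillate forever, which the potential forbids. The obstruction turns out to be tiny: the required degrees fail to match by a constant number of edges. Updating that many valuations decides where the oscillation stops.

We use a second binary game. Each player $p$ has an integer *bias* $h_p$ and chooses a *spin* $s_p\in\{+1,-1\}$. The spins form an *equilibrium* if, for all $p$,
$$s_p\Big(\sum_{q\ne p}v(p,q)s_q+\alpha h_p\Big)\ge0.$$
Fix an odd integer $t\ge R+2$. The following embedding is proved in Appendix A.

**Lemma 4.** *Let $V$ be as in Theorem 2, and let $h^+,h^-$ be bias vectors with entries of absolute value at most $2|P|$. There are $V$-games $G^+,G^-$ on at most $9t^2|P|$ agents that differ in $\sum_p|h_p^+-h_p^-|$ pairs. Their agents are $P$ and two sets $H^+,H^-$ of size at least $|P|$. Every NS partition of $G^\sigma$ has the form*
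$$\{H^+\cup\{p:s_p=1\},\ H^-\cup\{p:s_p=-1\}\}$$
*for an equilibrium $s$ with biases $h^\sigma$.*

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and the fact that all distances are below $n$. Write $\lambda=\lambda(V)$ and
$$M=\min\{\lambda/t,\ n/(108t^4)\}.$$
We show that $d^V_{\rm NS}(n)\ge M/(6t^2)$. By Lemma 1, we may assume $M\ge R+1$.

**Two fractions.** We use the Stern–Brocot construction [Graham et al., 1994, Section 4.5]. Start with $0/1$ and $1/0$, and repeatedly replace one fraction by the mediant, keeping $\beta/\alpha$ strictly between the two. Let $A/B$ be the newer fraction and $a/b$ the other. Then $|aB-Ab|=1$, $a\le A$, and $b\le B$.

The sum $A+B$ increases and at most doubles in each step. The process gets stuck only if the mediant equals $\beta/\alpha$. In that case $a+b+A+B=2\lambda$, so $A+B\ge\lambda$. We can therefore stop when $M\le A+B<2M$.

While $1/0$ remains, the other fraction is an integer below $R$, and the symmetric statement holds for $0/1$. As $M\ge R+1$, both have been replaced when we stop, and both fractions lie in $[1/(R+1),R+1]$. In particular,
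$$a\le(t-1)b,\qquad A\le(t-1)B,\qquad B\le(t-1)A.$$
The numbers $x=a\alpha-b\beta$ and $y=B\beta-A\alpha$ are nonzero and have the same sign.

**The ring.** The players form seven blocks. The last two rows of the table are explained below.

| Block | $K_0$ | $K_1$ | $K_2$ | $K_3$ | $K_4$ | $K_5$ | $K_6$ |
|---|---|---|---|---|---|---|---|
| size | $tb$ | $tA$ | $t(tB-A)$ | $t^2b$ | $t^2B$ | $t^2b$ | $tB$ |
| surplus | $ty$ | $x$ | $x$ | $y$ | $x$ | $y$ | $tx$ |
| sign $\tau$ | $+$ | $+$ | $+$ | $-$ | $-$ | $+$ | $+$ |

In total, $|P|\le6t^2B<12t^2M$. Valuations inside a block are $\alpha$. Valuations between blocks are $0$, except on the edges of seven bipartite graphs, called *links*. Their directions serve only as bookkeeping.

| Link | From | To | Value | Out-degree | In-degree |
|---|---|---|---|---|---|
| 1 | $K_0$ | $K_1$ | $\alpha$ | $tA$ | $tb$ |
| 2 | $K_1$ | $K_2$ | $\alpha$ | $tb-a$ | $a$ |
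| 3 | $K_1\cup K_2$ | $K_3$ | $-\beta$ | $b$ | $B$ |
| 4 | $K_3$ | $K_4$ | $\alpha$ | $A$ | $a$ |
| 5 | $K_4$ | $K_5$ | $-\beta$ | $b$ | $B$ |
| 6 | $K_5$ | $K_6$ | $\alpha$ | $A$ | $ta$ |
| 7 | $K_6$ | $K_0$ | $-\beta$ | $tb$ | $tB$ |

These degrees are targets. To build a link, let the players on one side take their target numbers of neighbors consecutively from a cyclic list of the other side. Each continues where the previous one stopped. The "To" side chooses in link 6, and the "From" side chooses in all other links. By the inequalities above, no chooser needs more neighbors than are available.

The degrees on the other side differ from each other by at most one. Their absolute errors therefore sum to the difference between the edge counts prescribed by the two sides. This difference is $0$ for links 1, 3, 5, and 7, and it is $t^2|aB-Ab|=t^2$ for links 2, 4, and 6. Let $e_p$ be the absolute degree error of player $p$. Then $\sum_pe_p=3t^2$, all errors concern edges of value $\alpha$, and $e_p=0$ on $K_0\cup K_1\cup K_6$. Links 1 and 7 are complete.

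The *surplus* of a player is the total absolute value of her incoming edges minus that of her outgoing edges, computed with the target degrees. The signs satisfy $\tau_p\tau_qv(p,q)>0$ on the edges of links 1 to 6.

For $\sigma\in\{+1,-1\}$, give the $i$-th player $p$ of block $K$ the bias
$$h^\sigma_p=|K|+1-2i+\sigma\tau_pe_p .$$
Then $|h_p^\sigma|\le|P|+t^2\le2|P|$. Fix an equilibrium $s$ for $h^\sigma$, and define the *force* on $p\in K$ as
$$f_p=\sum_{q\notin K}v(p,q)s_q+\alpha\sigma\tau_pe_p .$$

**Step 1: if all forces in a block have the same strict sign, then all its spins have that sign.** Suppose the forces are positive, and let $p$ be the first player with spin $-1$, at position $i$. Her own block contributes at least $\alpha((i-1)-(|K|-i))$, which cancels the term $\alpha(|K|+1-2i)$ from her bias. Her total is thus at least $f_p>0$, a contradiction. For negative forces, consider the last player with spin $+1$.

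**Step 2: all players of $K_0$ have the same spin.** They all feel the force $\alpha m_1-\beta m_6$, where $m_j$ is the sum of the spins in $K_j$. Since $t$ is odd and $A,B$ are coprime, one of $m_1,m_6$ is odd. Every nonzero integer solution of $\alpha m_1=\beta m_6$ has $|m_1|+|m_6|\ge2\lambda$. But $|m_1|+|m_6|\le t(A+B)<2\lambda$. The force is therefore nonzero, and Step 1 applies.

**Step 3: a large block has spin $-\sigma$.** First let $x,y>0$. Then $K_1$ has positive surplus and no errors, so it copies the spin of $K_0$.

Suppose that this spin is $\sigma$. We claim that $s_p=\sigma\tau_p$ on $K_2,\dots,K_6$, and argue block by block in this order. All incoming edges of $p$ come from earlier blocks, so they push her towards $\sigma\tau_p$. The last term of $f_p$ compensates for her degree error. Hence $\sigma\tau_pf_p$ is at least her surplus, whatever the later blocks do, and Step 1 applies.

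Thus $K_6$ has spin $\sigma$. The force on $K_0$ then satisfies $\sigma f_p\le tA\alpha-tB\beta=-ty<0$, a contradiction. So $K_1$ has spin $-\sigma$.

Now let $x,y<0$, so that outgoing edges dominate. Then $K_6$ has the spin opposite to $K_0$. If $K_6$ had spin $\sigma$, the same induction would give $s_p=\sigma\tau_p$ on $K_5,K_4,K_3,K_2,K_1$, in this order. The force on $K_0$ would satisfy $\sigma f_p\ge-ty>0$, giving $K_0$ spin $\sigma$, a contradiction. So $K_6$ has spin $-\sigma$.

**Conclusion.** Both $K_1$ and $K_6$ have at least $A+B\ge M$ players. The games from Lemma 4 have at most $108t^4M\le n$ agents and differ in $2\sum_pe_p=6t^2$ pairs. The block from Step 3 is with $H^-$ in every NS partition of $G^+$, and with $H^+$ in every NS partition of $G^-$. By $(\ast)$, these partitions are at distance at least $M$. Lemma 1 completes the proof. ∎

**Corollary 1.** *Fix a finite set $V$ that contains $0$ and values of both signs. Then $d_{\rm NS}^V(n)$ is $\Theta(1)$ if $\gcd V>0$, and $\Theta(n)$ otherwise.*

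*Proof.* The first case follows from Theorem 1. In the second, apply Theorem 2 to a positive and a negative value of $V$ with irrational ratio. ∎

## 6 Other Stability Notions and Classes of Games

### 6.1 IS and AEGs

An IS deviation never takes an agent to an enemy. Negative valuations can therefore be rounded down, and with a single positive value the greatest common divisor no longer matters.

**Theorem 3.** *Let $V$ be finite with values of both signs, and let $\alpha$ be its only positive value. Then*
$$\lim_{n\to\infty}d^V_{\rm IS}(n)=\sup_n d^V_{\rm IS}(n)=\frac{1+\lceil\beta/\alpha\rceil}{2}.$$

The lower bound uses the following lemma, proved in Appendix B.

**Lemma 5.** *Let $k$ be an integer with $1\le k<\beta$. There are two $\{-\beta,1\}$-games that differ in $2k$ pairs and whose IS partitions are at distance at least $k^2+2k$. If $\beta\ge11k^2+14k$, then $11k^2+14k$ agents suffice.*

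*Proof of Theorem 3.* Scale so that $\alpha=1$, and replace every negative valuation by $-\lceil\beta\rceil$. Consider an IS deviation in the original game. Its target has the same utility in the rounded game, and its origin has no greater utility. Hence NS partitions of the rounded game are IS in the original game, and Theorem 1 gives the upper bound.

For $\beta\le1$, the lower bound is Lemma 1. Otherwise, Lemmas 1 and 5 with $k=\lceil\beta\rceil-1$ give $(k+2)/2$, as required. ∎

**Theorem 4.** *In symmetric AEGs with $n\ge2$ agents,*
$$\sqrt n/7\le d_{\rm IS}(n)\le d_{\rm NS}(n)\le\sqrt n+\tfrac12 .$$

*Proof.* For $n\ge44$, apply Lemmas 1 and 5 with $\beta=n$ and $k=\lfloor\sqrt{n/11}\rfloor-1$. This gives $(k+2)/2\ge\sqrt n/7$. For smaller $n$, the bound $1$ suffices. The middle inequality holds because NS partitions are IS.

For the upper bound, we keep every coalition free of enemies. If an update creates an enemy pair inside a coalition, we *eject* one of the two into a singleton. After every update, we perform deviations until none is left. Each deviation takes an agent to a coalition of friends that is at least as large as her own.

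Consider the Young diagram of the partition, whose row $i$ has one cell for each member of the $i$-th largest coalition. Let $q=\lceil\sqrt n\rceil$ and
$$\Phi=\sum_{\text{cells }(i,j)}\big(\min\{j,q\}-\min\{i,q\}\big).$$
A deviation replaces a cell $(i,j)$ by a cell $(i',j')$ with $i'<i$ and $j'>j$. Since $ij\le n$, we have $i'<q$ or $j<q$. So $\Phi$ rises by at least $1$.

An ejection replaces one cell, so it lowers $\Phi$ by at most $2q-2$. The updates of each pair alternate in direction, so there are at most $m/2+\binom n2$ ejections. As $\Phi$ is bounded, the average distance is at most $(2q-1)/2\le\sqrt n+\frac12$. ∎

### 6.2 CNS, CIS, and AFGs

In the remaining cases, the trivial lower bound is exact.

**Theorem 5.** *Let $n\ge2$.*

1. *For every finite $V$ with values of both signs, $d^V_{\rm CNS}(n)=d^V_{\rm CIS}(n)=1$. The same holds for the class of all symmetric ASHGs.*
2. *In symmetric AFGs, $d_{\rm NS}(n)=d_{\rm IS}(n)=1$.*

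*Proof.* The lower bounds are Lemma 1. For the upper bounds, it suffices to treat CNS and NS, respectively. Fix a sequence of $m$ updates. A *friendship* is a pair of agents together with a maximal time interval in which they are friends. A pair that is updated $u$ times has at most $u/2+1$ friendships. The total number of friendships is therefore $F\le m/2+\binom n2$.

(1) After each update, and as long as some agent has a CNS deviation, proceed as follows. If her utility is negative, she *splits* off into a singleton. Otherwise she performs the deviation, and so *joins* a coalition that contains a friend.

The moving agent never leaves a friend behind. Each join therefore unites a pair of friends who then stay together for the rest of their friendship, so there are at most $F$ joins. A split increases the number of coalitions by one, and a join decreases it by at most one. Hence there are at most $F+n$ splits, and at most $m+O(n^2)$ moves in total.

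(2) A *spell* of an agent is a maximal time interval in which she has a friend. Each friendship connects one spell of each of its two agents, which defines a multigraph on the spells. At each time, leave the agents without friends alone, and group the others by the component of their current spell.

This partition is NS. An agent with a friend is together with all her friends and has utility at least $n-(n-2)>0$, while no other coalition offers her positive utility. An agent without friends cannot improve on being alone.

Agents move only when a spell starts or ends. In each component, one of the earliest spells needs no move at its start, and one of the latest needs none at its end. A component with $s$ spells thus costs at most $2(s-1)$ moves, and it contains at least $s-1$ friendships. The total is at most $2F=m+O(n^2)$. ∎

The strategy in part (2) uses knowledge of future updates, as the definition of the average distance permits. Our other upper bounds do not.

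## 7 Conclusion

In symmetric games with a fixed finite scale and many agents, the cost of maintaining Nash stability is half the range of the scale, measured in units of its greatest common divisor. On scales that contain zero, the absence of a common divisor makes the cost linear. Individual stability with one positive value depends only on a rounded ratio, and contractual stability does not depend on the scale at all.

Two questions remain. We have not determined the limit for IS when there are several positive values. Also, for scales without zero and without a common divisor, such as $\{-\sqrt2,1\}$, Theorem 1 shows that the cost of Nash stability is unbounded but does not give its rate of growth.

## A Missing Proofs in Section 5

*Proof of Lemma 3.* Let $P=\{1,\dots,k\}$ and $\eta=(\mu-\varepsilon)/2$. We add a common *hub* $A_0$ and a private *home* $A_p=X_p\cup Y_p\cup Z_p$ for each player $p$.

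The set $Z_p$ encodes the threshold. It contains $r_p$ agents whom $p$ values at $\alpha$ in the first game $G$ and at $-\beta$ in the second game $G'$. Her valuations for the rest of $Z_p$ are fixed and sum to within $\eta$ of $\theta_p-\alpha r_p\in\Gamma$. Thus $v(p,Z_p)$ is within $\eta$ of $\theta_p$ in $G$, and within $\eta$ of $\theta'_p$ in $G'$.

Let $|A_0|=h\ge\max_p|Z_p|+wk/\alpha$. For $p=1,\dots,k$ in turn, let $|X_p|=h+x_p$ and $|Y_p|=y_p$, where $|\alpha x_p-\beta y_p|\le\eta$. Arbitrarily large integers $x_p,y_p$ with this property exist. Let $K_p$ be the larger of $X_p$ and $Y_p$. We choose $x_p,y_p$ so large that
$$\text{(i)}\ \ \beta|K_p|\ge\alpha\Big(k+\sum_{q<p}|A_q|\Big),\qquad \text{(ii)}\ \ \alpha\big(|K_p|-|A_p\setminus K_p|\big)\ge w .$$
Condition (ii) can be met because $|x_p-y_p|\to\infty$ if $\alpha\ne\beta$. If $\alpha=\beta$, take $x_p=y_p$ and use the choice of $h$.

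The valuations among players are as given, and those between $p$ and $Z_p$ are as above. Valuations are $\alpha$ inside each of $A_0,\dots,A_k$, between $P$ and $A_0$, and between $p$ and $X_p$. All others are $-\beta$.

Fix an $\varepsilon$-NS partition of either game. By Lemma 2, $A_0$ lies in one coalition $C_0$, and each $K_p$ lies in one coalition $C_p$. We show for $p=k,\dots,1$ that
$$A_p\subseteq C_p\subseteq A_p\cup\{p\}.$$
By induction, $C_p$ avoids all later homes. A member of $C_p$ outside $A_p\cup\{p\}$ values all of $A_p$ at $-\beta$. By (i), her utility is at most $-\alpha$, so she would leave. An agent of $A_p$ outside $C_p$ has utility at most $\alpha|A_p\setminus K_p|$, and would get at least $\alpha|K_p|-\beta$ in $C_p$. By (ii), she would gain at least $\alpha$. This proves the claim, and it follows that $C_0\subseteq A_0\cup P$.

A player $p$ outside $C_0\cup C_p$ is together with players only. Joining $C_0$ would gain her at least $\alpha h-w(k-1)\ge w$. So $p\in C_0\cup C_p$.

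Let $S=C_0\cap P$. The utility of $p$ at the hub minus her utility at home is
$$v(p,S)-(\alpha x_p-\beta y_p)-v(p,Z_p).$$
Since $\varepsilon+2\eta=\mu$, the set $S$ is a $\mu$-equilibrium for $\theta$ in $G$, and for $\theta'$ in $G'$. All players are therefore at home in $G$ and at the hub in $G'$. As $h\ge k$, the distance bound follows from $(\ast)$. ∎

*Proof of Lemma 4.* Let $\ell=t|P|$ and $H^\pm=C^\pm\cup Z^\pm$, where $|Z^\pm|=2\ell$, $|C^-|=3\ell$, and $|C^+|=6t\ell$. There are $(1+7t+6t^2)|P|\le9t^2|P|$ agents.

Valuations are $\alpha$ inside $H^+$ and inside $H^-$, and $-\beta$ between them. In $G^\sigma$, player $p$ values the first $\ell+h_p^\sigma$ agents of $Z^+$ and the first $\ell$ agents of $Z^-$ at $\alpha$. She values the rest of $H^+\cup H^-$ at $0$.

Fix an NS partition. By Lemma 2, neither $C^+$ nor $C^-$ is split. An agent of $H^-$ who is together with $C^+$ would have utility at most $6\ell\alpha-6t\ell\beta<0$, so there is no such agent.

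An agent of $Z^+$ who is apart from $C^+$ has utility at most $\alpha(2\ell+|P|)<3\ell\alpha$, so she would join $C^+$. Hence $H^+$ lies in one coalition. The same comparison now shows that $H^-$ lies in another.

A player in neither coalition has utility at most $\alpha|P|$. With $H^-$ she would get at least $\alpha\ell-\beta|P|\ge2\alpha|P|$. The partition therefore has the stated form. Finally, the utility of $p$ with $H^+$ minus her utility with $H^-$ is $\sum_{q\ne p}v(p,q)s_q+\alpha h_p^\sigma$, so $s$ is an equilibrium. ∎

## B Missing Proofs in Section 6

*Proof of Lemma 5.* Let $h\ge2k+4$. We use the following agents:

- *row hubs* $L_i$ of size $h+i-1$ and *column hubs* $R_j$ of size $h+k-j$, for $i,j\in\{1,\dots,k\}$; each hub $H$ has a marked member $z_H$,
- for each hub $H$, a *home* $B_H$ of size $|H|-1$ and a *guard* $c_H$, who is *attached* to $H$ and $B_H$,
- $k^2$ *followers* $(i,j)$, each attached to $L_i$ and $R_j$.

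Hubs and homes are called *anchors*, and guards and followers are called *players*. There are $4kh+3k^2-2k$ agents, which is $11k^2+14k$ for $h=2k+4$. We take this value of $h$ if $\beta\ge11k^2+14k$, and a sufficiently large $h$ otherwise.

For an anchor $A$, let $\bar A$ consist of $A$ and the players attached to it. Two agents are friends exactly if they lie in a common set $\bar A$, with one exception: $c_H$ and $z_H$ are enemies when the hub $H$ is *off*. In $G$ only the column hubs are off, and in $G'$ only the row hubs are off. The games differ in $2k$ pairs. Each anchor has at most $k+1$ attached players, and each player has at most $2k$ friends among the players.

Fix an IS partition of either game. All utilities are nonnegative. Let $A^\circ=A\setminus\{z_A\}$ if $A$ is a hub that is off, and let $A^\circ=A$ otherwise.

**Anchors.** We claim that each anchor $A$ has a coalition $C_A$ with $A^\circ\subseteq C_A\subseteq\bar A$. Call a coalition that meets $A^\circ$ *clean* if it lies in $\bar A$. There is at most one clean coalition, since otherwise a member of $A^\circ$ in the smaller of two would join the other. If $\beta$ is at least the number of agents, no coalition contains enemies, and the claim follows.

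Otherwise, consider a coalition $C$ that meets $A^\circ$ and is not clean. There are two cases.

- Suppose that $C$ meets another anchor, and let $x\le x'$ be the sizes of its intersections with the two anchors. An agent in the smaller part has utility at most $(x-1)+(k+1)-\beta x'$, so $x'\le k/(\beta-1)$. Moreover, $C$ contains a player, as her utility would otherwise be negative.
- Suppose that $C$ meets no other anchor. Then it contains a player who is not attached to $A$. Her utility is at most $2k-\beta|C\cap A|$, so $|C\cap A|\le2k$.

Thus there are at most $k^2+2k$ such coalitions, each with at most $T=\max\{2k,k/(\beta-1)\}$ members of $A$. For large $h$, a clean coalition with more than $T+k$ members therefore exists. Any member of $A^\circ$ outside it has utility at most $T+k$ and would join it. This proves the claim.

**Players.** A player who is in neither of her two anchors' coalitions is together only with players and marked agents. Her utility is then at most $2k+2$. A follower may join her row's coalition, and a guard may join her home's, for utility at least $h-1>2k+2$. So every player is in the coalition of one of her anchors.

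If $H$ is not off, its guard gets at least $|H|$ in $C_H$ and only $|H|-1$ at home. Then $C_H$ has exactly $|H|+1$ members other than followers.

If $H$ is off, $C_H$ cannot contain both $c_H$ and $z_H$. Otherwise the guard would have utility at most $|H|-1+k-\beta<|H|-1$ and would go home. Then $C_H$ has at most $|H|$ members other than followers.

**Followers.** In $G$, suppose that some follower is in her column's coalition, and choose such an $(i,j)$ with $i+j$ maximal. Her utility is at most $|R_j|+i-1=h+k+i-j-1$. Her row's coalition contains all $(i,j')$ with $j'>j$, so it offers at least $|L_i|+1+k-j=h+k+i-j$. She has no enemy there, which contradicts IS. Hence all followers are with their rows.

In $G'$, suppose that some follower is in her row's coalition, and choose such an $(i,j)$ with $i+j$ minimal. Her utility is at most $|L_i|+k-j=h+k+i-j-1$. Her column's coalition offers at least $|R_j|+1+(i-1)=h+k+i-j$. Hence all followers are with their columns.

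**Distance.** Compare an IS partition of $G$ with one of $G'$. Each follower is in her row's coalition in exactly one of them. For each hub $H$, at least one of $c_H,z_H$ is in $C_H$ in exactly one of them. This gives $k^2+2k$ agents, at most $k+1$ per hub. Pair each with a separate unmarked member of that hub. By $(\ast)$, the distance is at least $k^2+2k$. ∎
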